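# UNBIASED SPATIAL PREDICTION OF A UNIFORM MARK WITH SLIDING SUPPORT: HOW MANY MOMENTS A PREDICTOR MAY HAVE

Claude

*Autonomous unpublished manuscript*

We study prediction of the mean mark at a fixed location, for a stationary Poisson process in $\mathbb R^d$ with known intensity $\lambda$ and independent, location-dependent marks. Each mark is uniform on an interval whose half-width is a known function of the mean, with slope less than one in absolute value. For a mean of Hölder smoothness $\beta>0$, we prove that an exactly unbiased predictor with finite $p$th moment exists if and only if $p<(2d+2b)/(2d+b)$, where $b=\min(\beta,1)$. In the plane the threshold is $6/5$ for every $\beta\ge1$. Below the threshold, an explicit unbiased predictor attains the minimax rate $\lambda^{-\beta/(\beta+d)}$ in $L^p$ over a given Hölder ball.

*Keywords:* marked Poisson process, mean mark estimation, unbiased estimation, uniform distribution, critical moment

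*Classification:* 62M30, 62G05

## 1. INTRODUCTION

In a forest stand, the positions and heights of the trees form a marked point process. The mean height $m(x)$ varies with the soil, and one may want to predict it at a location where no tree stands. A parametric model for the height at a given location is often available, whereas the field $m$ is only known to be smooth.

Mrkvička, Goreaud and Chadœuf [13] compared the Nadaraya–Watson estimator with predictors derived from the uniformly minimum variance unbiased (UMVU) estimator of such a local model. Their motivation was the hope that its optimality would carry over to location-dependent marks. The resulting predictors are biased. For marks uniform on $[0.2m(x),1.8m(x)]$, the large gain of the i.i.d. case almost disappeared in their simulations. We ask how much of the UMVU property *any* predictor can keep in this model: (i) can it be exactly unbiased, (ii) can it then be rate-optimal, and (iii) how many moments can it have?

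Earlier work suggests a negative answer to (i). A density has no unbiased estimator [16]. Liu and Brown [10] exclude unbiased estimators of finite variance in singular problems, a class which includes the usual non-parametric regression. Derumigny and Schmidt-Hieber bound from below the variance [2] and the mean absolute deviation [3] of estimators with small bias, and [2] covers a support boundary model. The closest positive results are those of Reiß and Selk [14], extended in [7], who estimate *integrals* of a boundary without bias. For point values, rates of the form $\lambda^{-\beta/(\beta+d)}$ are familiar from boundary regression [4, 5], where they are attained by biased estimators.

We answer the three questions for a Poisson process of known intensity and a one-parameter uniform model whose support slides, in the sense that both endpoints increase with the mean. The answers to (i) and (ii) are positive (Theorem 2.2). The answer to (iii) is the critical order

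$$p^*=\frac{2d+2b}{2d+b},\qquad b=\min(\beta,1).$$

All lower moments can be finite, and the moment of order $p^*$ cannot (Theorem 3.1).

The usual comparison of two fields does not give this bound. A bump of radius $r$ and height $r^\beta$ changes the law of the data by about $r^{\beta+d}$ in total variation, which excludes only bounded moments of order $p>1+\beta/d$. In the setting $\beta=d=2$ of [13], this does not even exclude a bounded variance.

The predictor is constructed in Section 2. It is a telescoping sum, an idea taken from Monte Carlo debiasing [11, 15]. Since the data cannot be resampled, the coupling between levels is obtained by selecting close pairs of points whose marks lie near opposite endpoints. Section 3 proves the lower bound. It applies Hölder's inequality to mixtures, in the manner of Barankin [1], and the main work is to bound the probability that no polynomial can imitate a bump. Sections 4 and 5 return to the local models of [13].

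## 2. GENERAL CASE

### 2.1. Statistical framework

Let $X$ be a Poisson process with known intensity $\lambda\ge1$ in the closed unit ball $W\subset\mathbb R^d$. Given $X=\{x_i\}$, the marks $l_i$ are independent and uniform on $[A(m(x_i)),B(m(x_i))]$, where $A(\mu)=\mu-w(\mu)$ and $B(\mu)=\mu+w(\mu)$. The function $w$ is known, and in Sections 2–4 it satisfies

$$w\in C^1(\mathbb R),\qquad 0<\inf w\le\sup w<\infty,\qquad \sup|w'|<1. \tag{1}$$

We predict $m(0)$. A predictor $T$ is *unbiased at* $m$ if it is integrable and $\mathbb E_mT=m(0)$.

Let $C^\beta$ be the Banach space of functions on $W$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$, with its usual norm $\|\cdot\|_\beta$. We fix a smooth $\phi:\mathbb R^d\to[0,1]$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$, and write $\phi_r=\phi(\cdot/r)$. The letter $C$ denotes positive constants which may change from line to line.

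The means compatible with a mark $l$ form the interval $I(l)=[B^{-1}(l),A^{-1}(l)]$. If $l$ has mean $\mu$, then by (1) each of the two variables $Z=\mu-B^{-1}(l)$ and $Z=A^{-1}(l)-\mu$ satisfies

$$C^{-1}\min(1,s)\le\mathbb P(Z\le s)\le Cs,\qquad s>0, \tag{2}$$

uniformly in $\mu$. We call the smaller of the two the *slack* $g$ of the mark. Coupling the marks at the same positions gives

$$\|\mathbb P_m-\mathbb P_{m'}\|_{TV}\le C\lambda\int_W|m-m'|. \tag{3}$$

### 2.2. Problem description for one and two marks

The uniform location family has many unbiased estimators of zero, namely periodic functions of mean zero [9]. We use the corresponding freedom in our model to build unbiased estimators which vanish unless the slacks are small.

**Lemma 2.1.** For $c\in\mathbb R$ and $0<\varepsilon\le1$ there are functions $F_c(l)$ and $G_{c,\varepsilon}(l,l')$ with the following properties. Let $l,l'$ be independent marks with means $\mu,\mu'$ and slacks $g,g'$, and put $\delta=\mu-\mu'-c$. Then

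- $\mathbb EF_c(l)=\mu-c$ and $\mathbb EF_c(l)^2\le C|\mu-c|$,
- $\mathbb EG_{c,\varepsilon}(l,l')=\delta$ and $\mathbb E|G_{c,\varepsilon}(l,l')|\le C(|\delta|+\varepsilon)$,
- $|G_{c,\varepsilon}(l,l')|\le C\varepsilon^{-1}\mathbf 1\{\max(g,g')\le|\delta|+\varepsilon\}$.

Here $C$ depends only on $w$ and on a bound for $|\mu|,|\mu'|,|c|$.

*Proof.* The map $\sigma=B^{-1}\circ A$ is an increasing diffeomorphism of $\mathbb R$, and $\mu-\sigma(\mu)\ge\inf w$. For $j\in\mathbb Z$, the function $u_j=\sigma^j\circ B^{-1}$ maps $[A(\mu),B(\mu)]$ onto $[\sigma^{j+1}(\mu),\sigma^j(\mu)]$. Also $I(l)=[u_0(l),u_{-1}(l)]$.

Let $\Gamma_l^-$ be the measure with mass $u_j'(l)$ at $u_j(l)$ for each $j\ge0$. Define $\Gamma_l^+$ in the same way with $j<0$. For bounded $l$, these measures have uniformly bounded mass on a bounded set. By a change of variables,

$$2w(\mu)\,\mathbb E\,\Gamma_l^-(du)=\mathbf 1\{u<\mu\}\,du,\qquad 2w(\mu)\,\mathbb E\,\Gamma_l^+(du)=\mathbf 1\{u>\mu\}\,du. \tag{4}$$

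With $H_c(u)=2w(u)(u-c)$, put

$$F_c(l)=\int_{(c,\infty)}H_c'\,d\Gamma_l^--\int_{(-\infty,c)}H_c'\,d\Gamma_l^+.$$

By (4) its mean is $H_c(\mu)/(2w(\mu))=\mu-c$. It is bounded by $C$ and vanishes when $c\in I(l)$, in particular when $g\ge|\mu-c|$. The second moment bound follows from (2).

Let $\psi$ be the convolution of $\max(t,0)$ with a fixed smooth even probability density supported in $[-1,1]$, and let $\psi_\varepsilon=\varepsilon\psi(\cdot/\varepsilon)$. Then $\psi_\varepsilon(t)=0$ for $t\le-\varepsilon$, and $\psi_\varepsilon(t)-\psi_\varepsilon(-t)=t$. With $H(u,v)=4w(u)w(v)\psi_\varepsilon(u-v-c)$, put

$$G^+_{c,\varepsilon}(l,l')=-\iint\partial_u\partial_vH\;\Gamma_l^-(du)\,\Gamma_{l'}^+(dv),\qquad G_{c,\varepsilon}(l,l')=G^+_{c,\varepsilon}(l,l')-G^+_{-c,\varepsilon}(l',l).$$

Only the triangle $u\le\mu$, $v\ge\mu'$, $(\mu-u)+(v-\mu')\le\delta+\varepsilon$ contributes to the integral. On this triangle,

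$$|\partial_u\partial_vH|\le C+C\varepsilon^{-1}\mathbf 1\{|u-v-c|\le\varepsilon\}.$$

Thus (4) gives $\mathbb E|G^+_{c,\varepsilon}|\le C(|\delta|+\varepsilon)$ and $\mathbb EG^+_{c,\varepsilon}=\psi_\varepsilon(\delta)$. The triangle contains no atom unless $g+g'\le\delta+\varepsilon$, which gives the pointwise bound. The same statements hold for the second term of $G_{c,\varepsilon}$, with $-\delta$ in place of $\delta$. □

### 2.3. Problem description for position-dependent marks

Fix $\beta,L>0$. For $k\ge0$ put

$$h=\lambda^{-1/(\beta+d)},\quad S_k=\{2^{-k-1}h<|x|\le2^{-k}h\},\quad n_k=\lambda|S_k|,\quad \varepsilon_k=h^\beta2^{-kb}.$$

Note that $n_k\varepsilon_k$ is a constant multiple of $2^{-k(d+b)}$.

The outer shell $S_0$ provides a pilot estimate. Among the polynomials of degree less than $\beta$ with all coefficients in $[-L,L]$, let $\tilde m$ be the lexicographically first minimizer of

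$$\max_{x_i\in S_0}\operatorname{dist}\big(\tilde m(x_i),I(l_i)\big),$$

where an empty maximum is zero. The other shells correct its error:

$$T_0=\frac1{n_1}\sum_{x_i\in S_1}F_{\tilde m(x_i)}(l_i),\qquad T_k=\frac1{n_kn_{k+1}}\sum_{x_i\in S_{k+1}}\ \sum_{x_j\in S_k}G_{\tilde m(x_i)-\tilde m(x_j),\,\varepsilon_k}(l_i,l_j),\quad k\ge1.$$

The predictor is

$$\hat m=\tilde m(0)+\sum_{k\ge0}T_k.$$

Since $X$ is finite, only finitely many terms are non-zero.

### 2.4. Behaviour of $\hat m$ in the stationary Poisson case

**Theorem 2.2.** Assume (1), and let $1\le p<p^*$. Then

1. $\hat m$ is unbiased at every Hölder continuous field, whatever its exponent and norm;
2. $\mathbb E_m|\hat m|^p<\infty$ for every $m\in C^\beta$;
3. with $C$ depending only on $d,\beta,L,w,p$,
$$\sup_{\|m\|_\beta\le L}\big(\mathbb E_m|\hat m-m(0)|^p\big)^{1/p}\le C\lambda^{-\beta/(\beta+d)}.$$

*Proof.* Write $\tilde{\mathbb E}$ for expectation given the data in $S_0$, which are independent of the remaining data. Put $\Delta=m-\tilde m$. Let $\bar\Delta_k$ be its average over $S_k$, and let $\delta_k$ be its oscillation on $\{|x|\le2^{-k}h\}$.

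*Unbiasedness.* By Lemma 2.1 and Campbell's formula, $\tilde{\mathbb E}T_0=\bar\Delta_1$, and for $k\ge1$,

$$\tilde{\mathbb E}T_k=\bar\Delta_{k+1}-\bar\Delta_k,\qquad \tilde{\mathbb E}|T_k|\le C(\delta_k+\varepsilon_k).$$

The coefficients of $\tilde m$ are bounded. Hence, for Hölder continuous $m$, the $\delta_k$ are bounded by a deterministic summable sequence. We may therefore sum the expectations, and we get $\tilde{\mathbb E}\hat m=\tilde m(0)+\Delta(0)=m(0)$.

*Moments.* Let $m\in C^\beta$. Let $R\ge1$ be the smallest number such that $|\Delta|\le Rh^\beta$ on $\{|x|\le h\}$ and $\delta_k\le R\varepsilon_k$ for all $k\ge1$. The conditional variance of $T_0$ is at most $CRh^\beta/n_1\le CRh^{2\beta}$, so

$$\tilde{\mathbb E}|T_0-\Delta(0)|^2\le CR^2h^{2\beta}.$$

For $k\ge1$, let $N_k$ and $N_k'$ count the points of $S_k$ and $S_{k+1}$ with slack at most $2R\varepsilon_k$. Lemma 2.1 gives $|T_k|\le C\varepsilon_k^{-1}n_k^{-2}N_kN_k'$. Conditionally, the two counts are independent Poisson variables with means at most $CRn_k\varepsilon_k$. Their $p$th moments are at most their second moments, hence at most $CR^2n_k\varepsilon_k$. Therefore

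$$\tilde{\mathbb E}|T_k|^p\le CR^4\varepsilon_k^p(n_k\varepsilon_k)^{2-2p}\le CR^4h^{\beta p}\,2^{-k(2d+b)(p^*-p)}.$$

By Minkowski's inequality,

$$\mathbb E_m|\hat m-m(0)|^p\le Ch^{\beta p}\,\mathbb E_mR^4. \tag{5}$$

For fixed $m$ and $\lambda$ the variable $R$ is bounded, which proves the second assertion.

*The pilot.* Now let $\|m\|_\beta\le L$. Let $m_\circ$ be the Taylor polynomial of $m$ at $0$ of degree $\lceil\beta\rceil-1$, so that $|m-m_\circ|\le C_0h^\beta$ on $\{|x|\le h\}$. Since $m_\circ$ competes in the definition of $\tilde m$,

$$\operatorname{dist}\big(\tilde m(x_i),I(l_i)\big)\le C_0h^\beta\quad\text{for all }x_i\in S_0. \tag{6}$$

Put $Y=\sup_{|x|\le h}|\tilde m-m_\circ|$, which is at most $C$. The unit sphere of a finite-dimensional space of polynomials is compact. Hence there are $c_0>0$ and finitely many balls $U_j\subset\{1/2<|x|<1\}$ such that every polynomial $Q$ of degree less than $\beta$ satisfies $|Q|\ge c_0\sup_W|Q|$ throughout some $U_j$.

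Suppose that $c_0Y>(2C_0+y)h^\beta$ with $y>0$, which forces $yh^\beta\le C$. Then on some ball $hU_j$ the difference $\tilde m-m$ has constant sign and exceeds $(C_0+y)h^\beta$ in absolute value. If the sign is positive, (6) shows that this ball contains no point with $A^{-1}(l_i)-m(x_i)\le yh^\beta$. If it is negative, the same holds for $m(x_i)-B^{-1}(l_i)$. By (2) and $\lambda h^{d+\beta}=1$, these events have total probability at most $Ce^{-y/C}$. Thus $\mathbb E_m(Y/h^\beta)^4\le C$.

If $\beta\le1$, then $\tilde m$ is constant and $\delta_k\le C\varepsilon_k$. If $\beta>1$, then $|\nabla\Delta|\le C(h^{\beta-1}+Y/h)$ on $\{|x|\le h\}$. In both cases $R\le C(1+Y/h^\beta)$, and (5) proves the third assertion. □

The rate is optimal among all predictors, biased or not. Indeed, for a small constant $\eta$, the fields $0$ and $\eta h^\beta\phi_h$ lie in the Hölder ball, and by (3) their laws are at total variation distance at most $1/2$.

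## 3. LOWER BOUND FOR ALL UNBIASED PREDICTORS

**Theorem 3.1.** Assume (1), and let $\beta>0$. If $T$ is unbiased on a non-empty open set $\mathcal O\subset C^\beta$, then $\mathbb E_m|T|^{p^*}=\infty$ for all $m$ in a dense $G_\delta$ subset of $\mathcal O$.

Put $\nu=d/b$ and $q=2\nu+2$, so that $1/p^*+1/q=1$. We use the coordinate $z(x)=x|x|^{b-1}$, with $z(0)=0$. This is a $b$-Hölder map of $W$ onto itself, and it is the identity when $\beta\ge1$. The points $z_i=z(x_i)$ form a Poisson process whose intensity measure $\Lambda$ satisfies $\Lambda(|z|\le\rho)=\lambda|W|\rho^\nu$ for $\rho\le1$.

Throughout, $0<r\le1/2$ and $\rho(z)=\max(|z|,r)$. Constants may now depend on $\lambda$, but not on $r$, on the height $s$ introduced below, or on the field. The norm $\|P\|$ of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative and bounds $|P|$ on $W$.

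We use the Mecke formula [8, Theorem 4.4]. It expresses the expectation of a sum over $k$-tuples of distinct Poisson points as an integral against the $k$th power of the intensity measure, with the remaining points replaced by an independent copy of the process.

### 3.1. Imitating a bump by a polynomial

**Lemma 3.2.** Let $y_1,\dots,y_k\in W$ with $|y_1|\le r$. There is a polynomial of degree less than $k$ which equals $\phi_r$ at these points and has norm at most $C_k/\prod_{i=2}^k\rho(y_i)$.

*Proof.* Let $Q(z)$ be the product of the factors $1-\langle z,y_i\rangle/|y_i|^2$ over the points with $|y_i|\ge2r$. Each factor has norm at most $C/\rho(y_i)$. On $\{|z|\le r\}$ it lies in $[1/2,3/2]$ and has gradient at most $1/(2r)$. Hence $\chi=\phi_r/Q$, extended by zero, is smooth, and its derivatives of order $j\le k$ are bounded by $C_kr^{-j}$.

Denote the other points, which include $y_1$, by $v_0,\dots,v_n$. The Kergin polynomial [6], in the form given by Micchelli [12], is

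$$K(z)=\sum_{j=0}^n\int_{\Sigma_j}D^j\chi\Big(v_0+\sum_{i=1}^j\theta_i(v_i-v_0)\Big)(z-v_0,\dots,z-v_{j-1})\,d\theta,$$

where $\Sigma_j$ is the standard simplex in $\mathbb R^j$. It has degree at most $n$ and equals $\chi$ at $v_0,\dots,v_n$. The formula shows that $\|K\|\le C_kr^{-n}$. Since $\rho(v_i)\le2r$, the product $QK$ has the required properties. □

Let the data be generated by any continuous field, and let $s>0$. Call a polynomial $P$ *$s$-admissible* if

$$\|P\|\le1\qquad\text{and}\qquad|P(z_i)-s\phi_r(z_i)|\le g_i\quad\text{for all }i.$$

Let $\Pi_D(s)$ be the probability that there is no such polynomial of degree at most $D$. Let $\Pi_D(s;y_1,\dots,y_k)$ be the same probability when we also require $P(y_j)=s\phi_r(y_j)$ at the fixed points $y_j$.

**Lemma 3.3.** For each $k\ge1$ there are $D=D(k,\nu)$ and $C$ such that, whenever $y_1,\dots,y_k\in W$ and $|y_1|\le r$,

$$\Pi_D(s;y_1,\dots,y_k)\le C\min(1,a)^{\nu+1},\qquad a=\frac{s}{\prod_{i=2}^k\rho(y_i)}.$$

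*Proof.* Let $\mathcal H(\gamma)$ be this assertion, for all $k$, with exponent $\gamma\ge0$ in place of $\nu+1$. The assertion $\mathcal H(0)$ is trivial, and $\mathcal H(\gamma)$ implies the assertions with smaller exponents. It is therefore enough to prove that

$$\mathcal H(\gamma)\ \Longrightarrow\ \mathcal H\big(1+\min(\gamma,\nu)\big)\qquad\text{for }\gamma\ne\nu.$$

Take $D\ge k$ large enough for $\mathcal H(\gamma)$ with $k+1$ points. We may assume that $C_ka\le1$, where $C_k\ge1$ is the constant of Lemma 3.2. That lemma gives a polynomial $P_0$ which equals $s\phi_r$ at $y_1,\dots,y_k$ and has $\|P_0\|\le C_ka\le1$. Since $s\le a$, we have $|P_0-s\phi_r|\le(C_k+1)a$ on $W$.

If no suitable polynomial exists, then $P_0$ is not admissible, so some point $z_i$ has $g_i<(C_k+1)a$. Moreover, no polynomial of degree at most $D$ which is admissible for the remaining points equals $s\phi_r$ at $y_1,\dots,y_k,z_i$. By the Mecke formula and (2),

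$$\Pi_D(s;y_1,\dots,y_k)\le Ca\int\Pi_D(s;y_1,\dots,y_k,z)\,\Lambda(dz)\le Ca\int\min(1,a/|z|)^\gamma\,\Lambda(dz).$$

For $\gamma\ne\nu$, the last integral is at most $Ca^{\min(\gamma,\nu)}$. □

The second bound of the next lemma is the reason why smoothness beyond the Lipschitz condition brings no further moments.

**Lemma 3.4.** There is a degree $D$, depending only on $d$ and $b$, such that

- $\Pi_D(s)\le Cs^q(r/s)^\nu$ for all $s>0$,
- $\Pi_D(s)\le Cs^q(s/r)^{1/4}$ if $b=1$ and $0<s\le r$.

*Proof.* Take $D\ge1$ large enough for Lemma 3.3 with every $k\le d+2$. If the zero polynomial is not admissible, some point has $|z_i|<r$ and $g_i<s$. The Mecke formula and Lemma 3.3 with $k=1$ give $\Pi_D(s)\le Cr^\nu s\cdot s^{\nu+1}$, which is the first bound.

Now let $b=1$ and $s\le r$, so that $\nu=d$ and $\Lambda(dz)=\lambda\,dz$. Suppose that no admissible polynomial of degree at most $D$ exists.

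*A small set of points is responsible.* In the variables $(\alpha_0,\alpha)\in\mathbb R^{d+1}$, consider the constraints

$$|\alpha_0+\langle\alpha,z_i\rangle-s\phi_r(z_i)|\le g_i\quad\text{for all }i,\qquad |\alpha_j|\le\frac1{4d}\quad\text{for }1\le j\le d.$$

They have no common solution. Otherwise all the numbers $s\phi_r(z_i)-\langle\alpha,z_i\rangle$ would lie in $[-1/4,3/4]$, and moving $\alpha_0$ to the nearest point of this interval would give an admissible affine function.

In particular there are at least two points. By Helly's theorem, some $d+2$ of the constraints have no common solution. Let $k$ of them come from points, so that $2\le k\le d+2$, and number these points $1,\dots,k$. Write $z=(\bar z,\hat z)$, where $\hat z\in\mathbb R^{d+2-k}$ consists of the coordinates whose coefficients are still constrained, and $\bar z\in\mathbb R^{k-2}$ consists of the others.

The vector $(s\phi_r(z_i))_{i\le k}$ lies outside the set of vectors $(\alpha_0+\langle\alpha,z_i\rangle+e_i)_{i\le k}$ with $|e_i|\le g_i$ and with $\alpha$ obeying the retained constraints. This set is the sum of a subspace and a compact convex set. Separation gives numbers $c_i$ with $\sum c_i=0$, $\sum c_i\bar z_i=0$ and

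$$\sum_i|c_i|g_i+\frac1{4d}\Big|\sum_ic_i\hat z_i\Big|<s\,\Big|\sum_ic_i\phi_r(z_i)\Big|.$$

Renumber so that $|c_1|$ is largest among the points with $|z_i|<r$, and normalize to $c_1=-1$. The right-hand side is then at most $ks$. After renumbering the other points, we obtain

$$\begin{gathered}|z_1|<r,\qquad\sum_{i\ge2}c_i=1,\qquad |c_2|\ge1/k,\qquad\bar z_1=\sum_{i\ge2}c_i\bar z_i,\\ \Big|\hat z_1-\sum_{i\ge2}c_i\hat z_i\Big|\le Cs,\qquad |c_i|g_i\le Cs\quad(1\le i\le k).\end{gathered} \tag{7}$$

*The measure of such sets.* Fix $k$, the splitting of the coordinates, and $z_2,\dots,z_k$. Put

$$V=|\det(\bar z_3-\bar z_2,\dots,\bar z_k-\bar z_2)|,$$

with $V=1$ if $k=2$. Almost everywhere $0<V\le C$, and then $c_2,\dots,c_k$ are the barycentric coordinates of $\bar z_1$.

By (2), the conditions on the slacks in (7) have probability at most $Cs^2\prod_{i\ge3}\min(1,s/|c_i|)$. Given $\bar z_1$, the allowed values of $\hat z_1$ have volume at most $Cs^{d+2-k}$. The map $(c_3,\dots,c_k)\mapsto\bar z_1$ has Jacobian $V$. By Cramer's rule and $|\bar z_1|<r$, each $c_i$ ranges over an interval of length at most $Cr/V$. With $\kappa=1/(4d)$, integration over such an interval gives

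$$\int\min(1,s/|c|)\,dc\le\int(s/|c|)^{1-\kappa}\,dc\le Cs\Big(\frac r{sV}\Big)^\kappa.$$

Since $\kappa(k-2)\le1/4$, the probability of (7), integrated over $z_1$, is at most

$$Cs^{d+2}\,V\Big(\frac r{sV}\Big)^{\kappa(k-2)}\le Cs^{d+2}(r/s)^{1/4}V^{3/4}.$$

*Higher degrees must fail too.* No polynomial of degree at most $D$ which is admissible for the remaining points can equal $s\phi_r$ at $z_1,\dots,z_k$. We apply the Mecke formula and Lemma 3.3, and use $\min(1,a)^{d+1}\le a^{d+1/2}$. Thus $\Pi_D(s)$ is bounded by a finite sum, over $k$ and the splittings, of terms

$$Cs^{d+2}(r/s)^{1/4}\int_{W^{k-1}}V^{3/4}\Big(\frac s{\prod_{i\ge2}\rho(z_i)}\Big)^{d+1/2}dz_2\cdots dz_k.$$

The integrand is symmetric, so we may assume that $\rho(z_2)$ is the smallest factor. Hadamard's inequality then gives $V\le\prod_{i\ge3}2\rho(z_i)$. The integral is therefore at most

$$Cs^{d+1/2}\int_W\rho^{-d-1/2}\,dz\ \Big(\int_W\rho^{-d+1/4}\,dz\Big)^{k-2}\le Cs^d(s/r)^{1/2}.$$

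This proves the second bound. □

### 3.2. Comparison of two mixtures

Let $\mathcal P$ be the space of polynomials of degree at most $D$, with $D$ as in Lemma 3.4. Put $t=r^{\beta/b}$. For a continuous field $m_0$ and $0<\eta\le1$, define

$$m_{P,s}=m_0+\eta\,(P+s\phi_r)\circ z.$$

Let $\Omega_r$ be the event that some point has $|z_i|<r$.

**Lemma 3.5.** Suppose that $T$ is unbiased, with bounded moment of order $p^*$, at the fields $m_{P,s}$ with $\|P\|\le1$ and $s\in\{0,t\}$. Then

$$\sum_{s\in\{0,t\}}\int_{\|P\|\le1}\mathbb E_{m_{P,s}}\big[|T|^{p^*}\mathbf 1_{\Omega_r}\big]\,dP\ge\eta^{p^*}/C,$$

where $C$ does not depend on $r$, $m_0$ or $T$.

*Proof.* Let $N$ be the number of points. We take densities with respect to the Poisson law for the positions and Lebesgue measure for the marks. The likelihood of $m_{P,s}$ is $J(P,s)\mathbf 1_{\mathcal C}(P,s)$, where

$$J(P,s)=\prod_i\frac1{2w(m_{P,s}(x_i))},\qquad\mathcal C=\{(P,s):m_{P,s}(x_i)\in I(l_i)\text{ for all }i\}.$$

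The set $\mathcal C$ is closed and convex. Let $\pi$ be the probability density on $\mathcal P$ proportional to $(1-\|P\|)_+$, and put

$$f_s=\int\pi(P)J(P,s)\mathbf 1_{\mathcal C}(P,s)\,dP,\qquad f^*=\sum_{s\in\{0,t\}}\int_{\|P\|\le1}J(P,s)\mathbf 1_{\mathcal C}(P,s)\,dP.$$

Let $\tau$ be the largest $s\in[0,1]$ for which $\mathcal C$ contains points $(P_+,s)$ and $(P_-,-s)$ with $\|P_\pm\|\le2$. If there is no such $s$, put $\tau=0$.

*The mixtures are close when $\tau$ is large.* We claim that

$$|f_t-f_0|\le C(N+1)\frac t{\max(t,\tau)}\,f^*. \tag{8}$$

If $\tau\le2t$, this follows from $f_0+f_t\le Cf^*$. Otherwise put $\alpha=t/\tau$. By convexity, the map

$$(P,0)\mapsto(1-\alpha)(P,0)+\alpha(P_+,\tau)$$

sends the section $s=0$ of $\mathcal C$ into the section $s=t$. Its Jacobian is $(1-\alpha)^{\dim\mathcal P}$. For $\|P\|\le1$, it moves $P$ by at most $3\alpha$ and, since $t\le\alpha$, it moves the field by at most $4\alpha$. The functions $\pi$ and $\log w$ are Lipschitz. So $\pi$ decreases by at most $C\alpha$, and $J$ is multiplied by at least $e^{-CN\alpha}$. Hence

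$$f_t\ge f_0-C(N+1)\alpha f^*.$$

The same inequality with $f_0$ and $f_t$ exchanged follows by moving $(P,t)$ towards $(P_-,-\tau)$ with weight $t/(t+\tau)\le\alpha$. This proves (8).

*Small values of $\tau$ are rare.* Let the true field be $m_{P,s_0}$, with $\|P\|\le1$ and $s_0\in\{0,t\}$, and let $t\le s\le1$. If $Q\in\mathcal P$ is $2s$-admissible, the definition of the slacks shows that

$$(P-\theta Q,\ s_0+2\theta s)\in\mathcal C\qquad\text{for all }|\theta|\le1.$$

Thus $\tau\ge s$. It follows that $\mathbb P(\tau<s)\le\Pi_D(2s)$.

We have $(N+1)^q\le C2^N$. Weighting the Poisson law by $2^N$ gives, up to a constant factor, the law with intensity $2\lambda$. Write $\Pi_D'$ for $\Pi_D$ at that intensity. Then

$$\mathbb E_{m_{P,s_0}}\frac{(N+1)^q}{\max(t,\tau)^q}\le C+C\int_t^1s^{-q-1}\Pi_D'(2s)\,ds\le C. \tag{9}$$

For the last inequality we use the first bound of Lemma 3.4 when $s\ge r/2$. The range $t\le s<r/2$ occurs only if $\beta>1$, and there we use the second bound.

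*Conclusion.* Unbiasedness gives $\eta t=\int T(f_t-f_0)$, and $f_t=f_0$ outside $\Omega_r$. By (8), Hölder's inequality and (9),

$$\eta\le C\Big(\int_{\Omega_r}|T|^{p^*}f^*\Big)^{1/p^*}.\qquad\square$$

*Proof of Theorem 3.1.* By (3) and truncation of $|T|^{p^*}$, the sets $\{m\in\mathcal O:\mathbb E_m|T|^{p^*}\le K\}$ are closed in $\mathcal O$. By Baire's theorem it suffices to show that none of them contains a ball. Suppose that one contains a ball centred at $m_*$.

Put $r_j=2^{-j}$ and $t_j=r_j^{\beta/b}$ for $j\ge1$. Let $P$ be uniform on the unit ball of $\mathcal P$, and let the $\xi_j$ be uniform on $\{0,1\}$, all independent. Consider the random field

$$M=m_*+\eta\Big(P+\sum_{j\ge1}\xi_jt_j\phi_{r_j}\Big)\circ z.$$

The gradients of the $\phi_{r_j}$ vanish outside the disjoint shells $\{r_j/2<|z|<r_j\}$. If $\beta\le1$, the series therefore has a bounded Lipschitz norm, and $z$ is $\beta$-Hölder. If $\beta>1$, the series has a bounded $C^\beta$ norm, and $z$ is the identity. So, for a small fixed $\eta$, the field $M$ always lies in the ball.

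Under the joint law of $M$ and the data we thus have $\mathbb E|T|^{p^*}\le K$. Since $\mathbb P(\Omega_{r_j})\to0$, it follows that

$$\mathbb E\big[|T|^{p^*}\mathbf 1_{\Omega_{r_j}}\big]\to0.$$

On the other hand, condition on all $\xi_i$ with $i\ne j$ and absorb their terms into $m_0$. Lemma 3.5 with $r=r_j$ then bounds the same expectation from below by a positive constant independent of $j$. This is a contradiction. □

## 4. EXAMPLES WHEN THE SUPPORT SLIDES

**Constant width.** Let $w=1/2$. Then $F_c(l)$ is the integer nearest to $l-c$, and

$$G_{c,\varepsilon}(l,l')=\sum_{j\in\mathbb Z}j\,\psi_\varepsilon''(l-l'-c-j).$$

A pair of points contributes only if $l-l'-c$ is within $\varepsilon$ of a non-zero integer. For close points, this requires one mark near the top of its range and the other near the bottom.

**Width proportional to the mean.** The simulation model of [13, Section 4] has $d=2$ and $w(\mu)=0.8\mu$. On any prescribed compact interval of positive means, this function agrees with one satisfying (1). Theorem 2.2 applies to the fields with values in that interval, and Theorem 3.1 applies to the open set of fields with values in its interior.

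For $\beta=2$, the predictor $\hat m$ is exactly unbiased and has $L^p$ error of order $\lambda^{-1/2}$ for every $p<6/5$. For comparison, the optimally tuned kernel estimators of [13, Section 2.4] have root mean integrated squared error of order $\lambda^{-1/3}$. No unbiased predictor has a finite moment of order $6/5$ throughout this class of fields, and raising $\beta$ does not change this.

**A fixed number of points.** Suppose that we observe $n\ge2$ independent uniform points in $W$. Take $\tilde m=0$ and $h=1$. Replace the normalizers of $T_0$ and $T_k$ by $n|S_1|/|W|$ and $n(n-1)|S_k||S_{k+1}|/|W|^2$. The proof of unbiasedness is unchanged. Hence two marked points suffice to predict $m(0)$ without bias, simultaneously for all Hölder continuous fields.

## 5. EXAMPLES WHEN THE SUPPORTS ARE NESTED

The other local models of [13] behave differently. We record the standard likelihood ratio argument, because it shows that the sliding of the support cannot simply be dropped.

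**Lemma 5.1.** Let $f(\cdot,\theta)$, $0\le\theta\le1$, be mark densities with means $\mu_\theta$, where $\mu_0\ne\mu_1$. Suppose that they vanish wherever $f(\cdot,0)$ does, and that

$$\sup_\theta\int\big(f(l,\theta)/f(l,0)\big)^kf(l,0)\,dl<\infty\qquad\text{for every }k\ge1.$$

If $T$ is unbiased for $\mu_{\theta(0)}$ at every smooth field $\theta:W\to[0,1]$, then $\mathbb E_0|T|^p=\infty$ for every $p>1$.

*Proof.* Let $L_r$ be the likelihood ratio of the field $\phi_r$ to the field $0$. It equals $1$ outside the event $\Omega_r'$ that some point has $|x_i|<r$. By the Poisson exponential formula, $\mathbb E_0L_r^k\le\exp(C_k\lambda r^d)$. If $\mathbb E_0|T|^p$ were finite, Hölder's inequality would give

$$|\mu_1-\mu_0|=|\mathbb E_0T(L_r-1)|\le C\big(\mathbb E_0|T|^p\mathbf 1_{\Omega_r'}\big)^{1/p}\to0\qquad(r\to0).\qquad\square$$

The lemma applies to the log-normal model of [13, Section 3]. It applies to the uniform model with two free endpoints in [13, Section 5], by moving one endpoint inwards. It also applies to uniform marks with half-width $w(m)$ whenever $|w'|\ge1$ on an interval of means, for example to marks uniform on $[0,2m(x)]$. It makes no claim about $p=1$.

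## 6. CONCLUSIONS

For uniform marks with sliding support on a Poisson process of known intensity, the two parts of the UMVU property behave differently. Unbiasedness carries over exactly to prediction at a point, with no loss in the rate of convergence in $L^p$ for $p<p^*$. Finite variance does not carry over: $p^*\le4/3$, and every unbiased predictor has an infinite moment of order $p^*$ at a generic field.

Smoothness improves the rate $\lambda^{-\beta/(\beta+d)}$ for every $\beta$, but improves the critical moment only up to $\beta=1$. The predictor $\hat m$ occasionally takes very large values, and we do not recommend it under squared error loss. Theorem 3.1 shows that no other construction can remove this defect while remaining unbiased.
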